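# The Lifetime of an Attack under Iterated Best Response with Fresh Samples in a Trusted Computation Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the trusted computation game of Bopardikar, Speranzon and Langbort, a sensor averages a private estimate in $\mathbb R^k$ with the report of a compromised computer, and the two players alternate best responses. We let the sensor draw an independent estimate in every round, and ask how long the attacker can hold the expected output at its target before its report receives zero weight. For unbiased estimates satisfying a concentration assumption, this lifetime has a phase transition as $k\to\infty$, at an explicit size of the attacker's bias. It is at least exponential in $k$ below the threshold and $\log_2\log k+O(1)$ above it. In the critical window we obtain the limit law and the asymptotic mean in two cases. Under a non-degeneracy condition, the lifetime is of order $k^{1/3}$ and its mean is given by Airy functions. If the players have equal means and the sensor's error has constant length, the lifetime just above the threshold is of order $k$ and its mean is given by Bessel functions. In the second case, under mild conditions on the error, the threshold is also exact in fixed dimension, and the mean lifetime diverges as the inverse distance to it.

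## 1 Introduction

A small device that outsources a computation can protect itself by keeping a random sample of its data and comparing the returned value with a local estimate. Bopardikar, Speranzon and Langbort [3] model this as a game. The device, called the sensor, chooses the weight given to its own estimate. An attacker controlling the computer chooses a report that moves the weighted average towards a target. In their Iterated Best Response (IBR) algorithm the two choices alternate, and the sensor exits as soon as the report receives zero weight. They give necessary conditions and sufficient conditions for convergence to an equilibrium when one sample is used throughout.

A central premise of [3] is that the attacker does not know the sensor's estimate. Accordingly, the attacker's cost [3, Eq. (5)] treats the announced weight as independent of that estimate. The algorithm, however, computes the weight from the estimate. The independence becomes exact if the sensor draws a new estimate in each round, as it can when it processes a stream in batches.

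This change raises a different question. The weights now form a Markov chain. Whenever the sensor discounts a report, the attacker exaggerates the next one to compensate, which invites a further discount. *For how many rounds does the attack survive?* To our knowledge this has not been studied. The game of coding [2] also concerns an adversary that trades distortion against rejection, but it is a one-shot game with a committed acceptance rule.

Our analysis is related to work on noisy saddle-node bifurcations. The scaling of passage times under additive noise goes back to [6, 11], and [7] gives sharp results for diffusions. The Airy formula for the mean passage time [9, 10] and its Bessel counterpart for multiplicative noise [4] are known for the limiting diffusions. Our contribution is to prove that the protocol converges to these diffusions, with moments, and to identify which one occurs. We treat Riccati equations pathwise, as in [14].

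The fixed-dimensional analysis uses the Kesten–Goldie theorem [8, 12]. Its matching of two scales is in the spirit of [5], and its drift computation resembles the one for the Shiryaev–Roberts detector [13].

### 1.1 Main Contributions

There are three main results. First, we locate the critical bias. For an unbiased estimate $\hat y$ of $y$, it is
$$
b_c=\frac{\mathbb E\|\hat y-y\|^2}{2\sqrt{\mathbb E\|\hat y-\mathbb E\hat y\|^2}} .
$$
Suppose that the target is at distance $\theta b_c$ from the mean, and that Assumption 3.1 (concentration) holds. As $k\to\infty$, the lifetime is at least exponential in $k$ for fixed $\theta<1$, and is $\log_2\log k+O(1)$ for fixed $\theta>1$ (Theorem 3.4).

Second, we resolve the transition under the same assumption. If a certain variance is non-degenerate, the window is $|\theta-1|=O(k^{-2/3})$ and the lifetime is of order $k^{1/3}$ (Theorem 4.2). For equal means and errors of constant length, that variance vanishes. The window is then $\theta-1\asymp k^{-2}$ and the lifetime is of order $k$ (Theorem 4.3). The errors produced by random sparsification, the sampling method suggested in [3], give examples of both cases.

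Third, for equal means we obtain results in fixed dimension. If the error is rotation invariant, no adaptive attacker can sustain a given bias for longer than the best-responding one (Theorem 5.2). If the error has constant length, the attack lasts forever when $\theta\le1$. Under mild conditions on the error, the mean lifetime is finite for $\theta>1$ and is asymptotic to a constant times $1/(\theta-1)$ as $\theta\downarrow1$. We identify the constant (Theorem 5.3).

### 1.2 Paper Organization

Section 2 defines the protocol and reduces it to a scalar recursion. Section 3 establishes the phase transition, and Section 4 treats the critical window. Section 5 contains the fixed-dimensional results, and Section 6 lists open questions.

## 2 Problem Formulation

The sensor holds an estimate $\hat y\in\mathbb R^k$ of the true value $y$, and $\mu$ is its conditional mean of $y$ given $\hat y$. On receiving a report $\bar y$, it outputs $\alpha\hat y+(1-\alpha)\bar y$, where $\alpha\in[0,1]$. The attacker has a target $y_A$ and knows the mean $\zeta$ of $\hat y$. The sensor minimizes the mean squared distance of the output from $y$, and the attacker minimizes that from $y_A$. The best responses are [3, Eqs. (6) and (7)]
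$$
\alpha^*(\bar y)=\left[\frac{(\bar y-\mu)^T(\bar y-\hat y)}{\|\bar y-\hat y\|^2}\right]_0^1,
\qquad
\bar y^*(\alpha)=\frac{y_A-\alpha\zeta}{1-\alpha},
\tag{1}
$$
where $[\cdot]_0^1$ denotes projection onto $[0,1]$. We set $\alpha^*(\hat y)=1$.

Let $(\hat y_i,\mu_i)$, $i\ge0$, be independent copies of $(\hat y,\mu)$, obtained for example from independent batches of data.

**Algorithm 1 (IBR with fresh samples).** Set $\alpha_0=0$. In round $i=0,1,\dots$:

1. The attacker learns $\alpha_i$ and reports $\bar y_i=\bar y^*(\alpha_i)$.
2. The sensor draws $(\hat y_i,\mu_i)$ and outputs $\alpha_i\hat y_i+(1-\alpha_i)\bar y_i$.
3. The sensor computes $\alpha_{i+1}=\alpha^*(\bar y_i)$ from $(\hat y_i,\mu_i)$, and exits if $\alpha_{i+1}=1$.

**Definition 1 (Lifetime).** The *lifetime* of the attack is $\tau=\inf\{i:\alpha_i=1\}$.

The report $\bar y_i$ is the only one that makes the expected output, given the past, equal to $y_A$. Thus $\tau$ is the number of rounds for which an attacker can hold the expected output at $y_A$.

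**Assumption 2.1 (Unbiased estimates).** Throughout, $\mathbb E\hat y=\mathbb E\mu=\zeta$ and $0<D\le S<\infty$, where
$$
S=\mathbb E\|\hat y-\zeta\|^2,\qquad D=\mathbb E\big[(\hat y-\mu)^T(\hat y-\zeta)\big].
$$

If $\mathbb E[\hat y\mid y]=y$ and $\mu=\mathbb E[y\mid\hat y]$, then $D=\mathbb E\|\hat y-y\|^2$ and $S=D+\mathbb E\|y-\zeta\|^2$. The assumption also covers the case of *equal means*, $\mu\equiv\zeta$, from [3, Section 5]. There $D=S$.

Put $b_c=D/(2\sqrt S)$ and $\kappa=D/S$. Write $y_A=\zeta+\theta b_cv$, with $\theta>0$ and $\|v\|=1$. Define
$$
z=\frac{\hat y-\zeta}{\sqrt S},\qquad \tilde z=\frac{\sqrt S}{D}(\hat y-\mu),
$$
and the centered random variables
$$
p=\|z\|^2-1,\quad q=\tilde z^Tz-1,\quad w=v^Tz,\quad e=v^T\tilde z,\quad \omega=\tfrac12p-w-q+e .
$$
A subscript $i$ indicates the copy used in round $i$.

By (1), $\bar y_i=\zeta+\sqrt S\,R_iv$ with $R_i=\theta\kappa/(2(1-\alpha_i))$. Before projection, the weight of this report is $\kappa\,\tilde z_i^T(z_i-R_iv)/\|z_i-R_iv\|^2$. Therefore
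$$
R_0=\frac{\theta\kappa}{2},\qquad R_{i+1}=\theta f_i(R_i),\qquad
f(R)=\max\left\{\frac\kappa2,\ \frac{1+p-2wR+R^2}{2(1+q-eR)}\right\},
\tag{2}
$$
with the convention that $f(R)=\infty$ when $1+q-eR\le0$. The lifetime is the first $i$ for which $R_i=\infty$.

## 3 The Critical Bias

In this section and the next, $k\to\infty$, and both $v$ and the law of $(\hat y,\mu)$ depend on $k$. The letters $c,C$ denote positive constants that do not depend on $k$.

**Assumption 3.1 (Concentration).** We have $\mathbb E[e^2]\ge c/k$, and each $\chi\in\{p,q,w,e\}$ satisfies
$$
\mathbb P(|\chi|\ge x)\le C\exp\big(-ck\min\{x,x^2\}\big),\qquad x>0 .
$$

In particular, $\mathbb E|\chi|^n=O(k^{-n/2})$ for each $n$. By Bernstein's inequality, the assumption holds under the following conditions: the $k$ coordinate pairs of $(\hat y-\zeta,\mu-\zeta)$ are independent and uniformly sub-Gaussian, each coordinate of $\hat y-\mu$ has variance at least $c$, and $D\ge ck$.

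### 3.1 Preliminary Estimates

Call a round *$\eta$-typical* if $|p|,|q|,|w|,|e|\le\eta$, and *typical* if this holds for $\eta=k^{-2/5}$. Under Assumption 3.1, for large $k$, the first $k^2$ rounds are all typical with probability at least $1-k^{-10}$.

**Lemma 3.2 (One round).** *For sufficiently small $\eta$, the following hold in an $\eta$-typical round, with absolute implied constants.*

1. *For $0\le R\le\eta^{-1/2}$, $\ f(R)=\frac12(1+R^2)(1+O(\eta^{1/2}))$.*
2. *For all $R\ge0$, $\ f(R)\ge\dfrac{(1-2\eta)(1+R^2)}{2(1+\eta+\eta R)}$.*
3. *For $|X|\le1$, $\ f(1+X)=1+X+\frac12X^2+\omega+O(\eta|X|+\eta^2)$.*

**Proof:** The first two claims follow from $|p-2wR|\le2\eta(1+R^2)$, $|q-eR|\le\eta(1+R)$ and $\kappa\le1$. At $R=1+X$, the quotient in (2) equals
$$
\big(1+X+\tfrac12X^2+\tfrac12p-w-wX\big)\big(1-q+e+eX+O(\eta^2)\big),
$$
which has the expansion in the third claim. The quotient can be smaller than $\kappa/2$ only if $R^2=O(\eta)$. In that case $|X|\ge1/2$, and taking the maximum adds $O(\eta)=O(\eta|X|)$. $\square$

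**Lemma 3.3 (Escape).** *Let Assumption 3.1 hold and let $\theta\ge0.9$. For large $k$, from any initial state $R_0\ge2$,*
$$
\mathbb P(\tau>\log_2\log k+C+n)\le(1-c)^n+k^{-10},\qquad n=0,1,\dots,k .
\tag{3}
$$

**Proof:** Suppose that the first $k^2$ rounds are typical. While $2\le R_i\le k^{1/5}$, Lemma 3.2 gives
$$
R_{i+1}\ge0.44(1+R_i^2)\ge1.1R_i .
$$
So $R_i$ reaches $5$ within ten rounds. From then on, $0.4R_i\ge2$ is at least squared in each round. Hence $R_i$ exceeds $k^{1/5}$ within $\log_2\log k+C$ rounds.

For $R_i>k^{1/5}$, Lemma 3.2(2) gives $R_{i+1}\ge k^{1/5}R_i/5$. After three more rounds, $R_i$ therefore stays above $k^{3/5}$.

The variable $\sqrt k\,e$ is centered, its variance is bounded below, and its fourth moment is bounded. By the Hölder and Paley–Zygmund inequalities, $\mathbb P(e\ge c/\sqrt k)\ge c$ for some $c>0$. A typical round with $R_i\ge k^{3/5}$ and $e_i\ge c/\sqrt k$ causes an exit. Independence of the $e_i$ now gives (3). $\square$

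### 3.2 Phase Transition

**Theorem 3.4 (Critical bias).** *Let Assumption 3.1 hold and fix $\theta$. The constants below may depend on $\theta$.*

1. *If $\theta<1$, then $\mathbb P(\tau\le n)\le Cn\exp(-ck)$ for all $n$.*
2. *If $\theta>1$, then $\mathbb E\,|\tau-\log_2\log k|=O(1)$ as $k\to\infty$.*

The threshold comes from the map $R\mapsto\theta(1+R^2)/2$, whose two fixed points merge at $R=1$ when $\theta=1$. For equal means, the critical bias is half the sensor's root mean square error.

**Proof:** For the first claim, Lemma 3.2(1) provides a constant $\eta>0$ such that every $\eta$-typical round maps $[0,1]$ into itself. Since $R_0<1$, an exit by time $n$ requires that one of the first $n$ rounds is not $\eta$-typical. A union bound completes the argument.

Now let $\theta>1$. In a typical round with $R_i\le2$, we have $R_{i+1}\ge\sqrt\theta\max\{R_i,1/2\}$ for large $k$. Thus (3) holds from every initial state, with a larger $C$. By the Markov property, $\mathbb E\tau\le Ck$ from every initial state. Summing (3) over $n\le k$, and using this bound for the remaining time, gives
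$$
\mathbb E(\tau-\log_2\log k)_+=O(1).
$$

Conversely, in a typical round with $R_i\le k^{1/5}$ we have $R_{i+1}\le\theta(1+R_i^2)$. Hence
$$
2\theta(1+R_{i+1})\le\big(2\theta(1+R_i)\big)^2 .
$$
It follows that $\tau\ge\log_2\log k-C$ with probability at least $1-k^{-10}$. $\square$

## 4 Analysis of the Critical Window

We now let $\theta=\theta_k\to1$. Both limit theorems follow from one deterministic lemma.

### 4.1 A Preliminary Result on Riccati Recursions

For a continuous function $F$ on $[0,\infty)$, the equation $dY=Y^2dt+dF$ means $(Y-F)'=Y^2$. Its solutions are $Y=-\psi'/\psi$, where $(\psi,\varphi)$ solves the linear system
$$
\psi'=\varphi-F\psi,\qquad \varphi'=F(\varphi-F\psi).
$$
The initial condition $Y(a)=x$ corresponds to $(\psi,\psi')(a)=(1,-x)$, and $Y(a)=-\infty$ corresponds to $(0,1)$.

The time $T(a,x)\in(a,\infty]$ at which $Y$ explodes to $+\infty$ is the first zero of $\psi$ after $a$. It is non-increasing in $x$. Since the zeros of $\psi$ are simple, it is also continuous on $[0,\infty)\times[-\infty,\infty)$. We set $T(a,+\infty)=a$.

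**Lemma 4.1 (Convergence of exit times).** *For each $k$, let $0=t_0<t_1<\cdots$ have steps $h_i=t_{i+1}-t_i$, and let $F_i,Y_i$ be real numbers, all given up to a time horizon that tends to infinity with $k$. Let $N$ be the first index with $h_NY_N>1/2$, and put $t_N=\infty$ if there is none. Suppose that for $i<N$ we have $|h_iY_i|\le1/2$ and*
$$
Y_{i+1}=Y_i+h_iY_i^2+F_{i+1}-F_i+\varepsilon_ih_i(1+Y_i^2).
\tag{4}
$$
*Suppose also that $h_i$, $\varepsilon_i$ and $F_i-F(t_i)$ tend to zero as $k\to\infty$, uniformly for bounded $t_i$. If $Y_0\to x\in[-\infty,\infty]$, then $t_N\to T(0,x)$.*

**Proof:** While $Y_i$ is bounded, (4) is a perturbed Euler scheme for $Y-F$. Gronwall's inequality therefore gives the following fact. If $(t_j,Y_j)\to(a,x')$ with $x'$ finite, then the $Y_i$ converge to the solution started at $(a,x')$, uniformly on compact subsets of $[a,T(a,x'))$.

To handle large values, fix a bounded time interval. Choose $\rho>0$ such that $F$ oscillates by at most $1/2$ on its subintervals of length $\rho$. Given $j$, put $Z_i=Y_i-F_i+F_j$. For large $k$ and $0\le t_i-t_j\le\rho$, we have $|Z_i-Y_i|\le1$. If in addition $i<N$ and $|Z_i|\ge10$, then
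$$
\tfrac12h_iZ_i^2\le Z_{i+1}-Z_i\le\tfrac32h_iZ_i^2,\qquad h_i|Z_i|\le0.51 .
$$
Hence $Z_{i+1}/Z_i\in[0.2,1.8]$, and
$$
\frac{h_i}4\le\frac1{Z_i}-\frac1{Z_{i+1}}\le8h_i .
\tag{5}
$$

Let $M>\max\{10,5/\rho\}$. If $Y_j\ge M$, then $1/Z_i$ remains positive, so (5) gives $t_N-t_j\le4/M$. This proves the lemma for $x=+\infty$. Together with the first paragraph, it also shows that $t_N\to T(a,x')$ whenever $(t_j,Y_j)\to(a,x')$ with $x'$ finite.

Finally, let $x=-\infty$ and take $j=0$. By (5), the first index $l$ with $Z_l>-M$ satisfies $l<N$, $t_l\le4/M+o(1)$ and $Z_l\to-M$. So every limit point of $t_N$ has the form $T(a,x')$ with $a\le4/M$ and $|x'+M|\le1$. Let $M\to\infty$ and use the continuity of $T$. $\square$

### 4.2 Non-degenerate Errors

Below, $W$ is a standard Brownian motion.

**Theorem 4.2 (Airy regime).** *Let Assumption 3.1 hold, and suppose that $\mathbb E[\omega^2]\ge c/k$. Put $h=(\mathbb E[\omega^2]/4)^{1/3}\asymp k^{-1/3}$, and suppose that $(\theta-1)/(2h^2)\to\lambda\in\mathbb R$. Then $h\tau$ converges in law, with all moments, to the explosion time of*
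$$
dY=(Y^2+\lambda)\,dt+dW,\qquad Y(0)=-\infty .
$$
*In particular,*
$$
h\,\mathbb E\tau\ \longrightarrow\ 2^{1/3}\pi^2\Big[\mathrm{Ai}^2(-2^{2/3}\lambda)+\mathrm{Bi}^2(-2^{2/3}\lambda)\Big].
\tag{6}
$$

For equal means, $\omega=-p/2$, so only the fluctuations in the *length* of the error matter. If the error is also isotropic Gaussian, then $h=\frac12k^{-1/3}$, and at $\theta=1$ the mean lifetime is asymptotically about $12.5\,k^{1/3}$.

**Proof:** The mean explosion time of the diffusion is the right side of (6); see [10, Eqs. (14) and (15)]. In particular, the explosion time is finite almost surely.

Write $R_i=1+2hY_i$, take $h_i=h$, and put
$$
F_n=\sum_{i<n}\frac{\omega_i+\theta-1}{2h}.
$$
The summands are independent, with mean $(\lambda+o(1))h$, variance $h$ and fourth moment $O(h^2)$. By the functional central limit theorem, $F_{\lfloor t/h\rfloor}$ converges in law to $F(t)=\lambda t+W(t)$. By Skorokhod's representation, we may assume that this convergence is almost sure and locally uniform. By the Borel–Cantelli lemma, the first $k^2$ rounds are typical for all large $k$.

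Here $N$ is the first index with $R_N>2$. With $\eta=k^{-2/5}$, we have $|\theta-1|\le\eta$ for large $k$. Lemma 3.2(3) then yields (4) with error term $O(\eta|Y_i|+\eta^2/h)$. Hence $\varepsilon_i=O(\eta/h)\to0$.

Since $Y_0\to-\infty$, Lemma 4.1 gives $hN\to T(0,-\infty)$. Lemma 3.3 and the strong Markov property give $h(\tau-N)\to0$ in probability. This proves convergence in law.

For the moments, consider any sequence of initial states $R_0\ge0$. Along a subsequence, $Y_0\to x\in[-\infty,\infty]$. The same argument shows that $h\tau$ converges in law along this subsequence to $T(0,x)\le T(0,-\infty)$. Hence there is a constant $K$ such that
$$
\sup_{R_0\ge0}\mathbb P(h\tau>K)\le\tfrac12
$$
for all large $k$. By the Markov property, $h\tau$ has an exponential tail, uniformly in large $k$. All moments therefore converge. $\square$

### 4.3 Errors of Constant Length

Suppose that $\mu\equiv\zeta$ and $\|\hat y-\zeta\|$ is constant. Then $p=q=0$, $w=e$ and $\kappa=1$, so $\omega=0$. For $eR<1$, the map in (2) becomes
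$$
f(R)=\max\left\{\frac12,\ 1+\frac{R^2-1}{2(1-eR)}\right\}.
\tag{7}
$$
Thus $f(1)=1$ whenever $e<1$. Geometrically, $\zeta$ is then the apex of an isosceles triangle with base $[\hat y,\bar y]$. The sensor chooses the midpoint of the base, whatever the direction of its error. The noise therefore vanishes exactly where the two fixed points merge.

**Theorem 4.3 (Bessel regime).** *Let Assumption 3.1 hold, with $\mu\equiv\zeta$ and $\|\hat y-\zeta\|$ constant. Put $h=\mathbb E[e^2]\asymp1/k$, and suppose that $(\theta-1)/(2h^2)\to\lambda\in(0,\infty)$. Then $h\tau$ converges in law, with all moments, to the explosion time of the Itô diffusion*
$$
dV=(V^2+V+\lambda)\,dr+V\,dW,\qquad V(0)=-\infty .
\tag{8}
$$
*With $H_1^{(1)}$ denoting the Hankel function of order one,*
$$
h\,\mathbb E\tau\ \longrightarrow\ 2\pi^2\,\big|H_1^{(1)}(4\sqrt\lambda)\big|^2 .
\tag{9}
$$

**Proof:** Let $\eta=k^{-2/5}$. In a typical round, (7) gives, for $|X|\le1$,
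$$
\theta f(1+X)-1=\frac X{1-e}+\frac{X^2}2+(\theta-1)+O\big(\eta X^2+h^2|X|\big).
$$
As in Lemma 3.2, the maximum in (7) matters only when $|X|\ge1/2$, and its effect is absorbed in the error term.

We remove the random linear factor by setting
$$
\Pi_n=\prod_{i<n}\frac1{1-e_i},\qquad h_i=h\Pi_i,\qquad R_i=1+2h_iY_i,\qquad F_n=\sum_{i<n}\frac{\theta-1}{2h\Pi_{i+1}} .
$$
Again $N$ is the first index with $R_N>2$, and (4) holds with $\varepsilon_i=O(\eta+h/\Pi_i)$.

In typical rounds, $-\log(1-e)=e+e^2/2+O(|e|^3)$. The functional central limit theorem and the law of large numbers therefore give
$$
\Pi_{\lfloor r/h\rfloor}\to\Pi(r):=\exp\big(W(r)+r/2\big).
$$
As before, we take this convergence to be almost sure and locally uniform. Then $t_{\lfloor r/h\rfloor}\to G(r):=\int_0^r\Pi$, and $G$ is almost surely a homeomorphism of $[0,\infty)$. Lemma 4.1 applies with $F$ defined by $F(G(r))=\lambda\int_0^r\Pi^{-1}$. It gives
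$$
hN\to G^{-1}\big(T(0,-\infty)\big).
$$
This is the explosion time of $V(r)=\Pi(r)Y(G(r))$, which solves (8) by Itô's formula.

Since $\lambda>0$, the function $Y$ is strictly increasing, so $V$ can pass through zero only once, upwards. On each half-line, (8) has scale density $x^{-2}\exp(-2x+2\lambda/x)$ and speed density $2\exp(2x-2\lambda/x)$, and the left endpoint is inaccessible. The mean time to traverse a half-line is therefore
$$
\iint_{x'<x}\frac2{x^2}\exp\Big(-2(x-x')-2\lambda\Big(\frac1{x'}-\frac1x\Big)\Big)\,dx'\,dx ,
$$
with both variables in that half-line.

Substitute $\rho=\sqrt{xx'}$ and $\phi=\frac12|\log(x/x')|$, and use
$$
\int_0^\infty\rho^{-1}\exp(-a\rho-b/\rho)\,d\rho=2K_0(2\sqrt{ab}).
$$
The two half-lines contribute $8\int_0^\infty\exp(\pm2\phi)K_0(8\sqrt\lambda\sinh\phi)\,d\phi$. Their sum is the right side of (9), by Nicholson's formula [15, §13.73]:
$$
\big|H^{(1)}_1(x)\big|^2=\frac8{\pi^2}\int_0^\infty\cosh(2\phi)\,K_0(2x\sinh\phi)\,d\phi .
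$$

In particular, the explosion time is finite almost surely. Lemma 3.3 again gives $h(\tau-N)\to0$ in probability. From arbitrary initial states, the subsequential limits of $h\tau$ are $G^{-1}(T(0,x))\le G^{-1}(T(0,-\infty))$. The moments therefore converge as in Theorem 4.2. $\square$

**Remark 4.4 (Random sparsification).** Keeping each entry $d_j$ of a vector independently with probability $\varrho$, and dividing the retained entries by $\varrho$, gives an unbiased estimate [1]. Its error in coordinate $j$ is $d_j(1-\varrho)/\varrho$ or $-d_j$. Consider equal means with errors of this form, where $c\le|d_j|\le C$ and $\varrho\in(0,1)$ is fixed. The error has constant length exactly when $\varrho=1/2$. Thus Theorem 4.3 applies when $\varrho=1/2$, and Theorem 4.2 applies for every other $\varrho$.

## 5 A Special Case: Equal Means in Fixed Dimension

In this section $k$ is fixed, $\mu\equiv\zeta$, and Assumption 3.1 is not needed. Write $\xi=\hat y-\zeta$ and $b=\|y_A-\zeta\|$.

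**Lemma 5.1 (Nested balls).** *Let $\bar y=\zeta+x$ and $0<a\le1$. Then $\alpha^*(\bar y)\ge a$ if and only if $\xi$ lies in the closed ball with diameter $[-\frac{1-a}{a}x,\ x]$. Consequently, $\alpha^*(\zeta+tx)$ is non-decreasing in $t>0$.*

**Proof:** By (1), the condition is $(\xi-x)^T(a\xi+(1-a)x)\le0$, which describes this ball. The ball contains the origin, so it is contained in its dilation by any factor greater than one. $\square$

In particular, each map $f_i$ is non-decreasing. Hence $\tau$ is non-increasing in $\theta$ for every realization of the samples.

**Theorem 5.2 (General bounds and adaptive attackers).** *Suppose that $\mu\equiv\zeta$.*

1. *If $\mathcal B$ is the closed ball with diameter $[\zeta,y_A]$, then*
$$
\frac1{\mathbb P(\|\xi\|\le2b)}\le\mathbb E\tau\le\frac1{\mathbb P(\hat y\in\mathcal B)} .
$$
2. *Let the law of $\xi$ be invariant under orthogonal maps. Consider any attacker whose reports may depend on all earlier samples and on independent randomness, and whose bias $(1-\alpha_i)\|\bar y_i-\zeta\|$ is at least $b$ in every round before the exit. Its lifetime is stochastically dominated by $\tau$.*

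For isotropic Gaussian errors and fixed $\theta$, a volume estimate gives $\mathbb P(\hat y\in\mathcal B)\ge\exp(-Ck)$. The exponential order in Theorem 3.4(1) is therefore attained.

**Proof:** Apply Lemma 5.1 with $a=1/2$. If $\|\bar y_i-\zeta\|\le2b<\|\xi_i\|$, then $\alpha_{i+1}<1/2$, and so $\|\bar y_{i+1}-\zeta\|<2b$. Thus no exit occurs before the first round with $\|\xi_i\|\le2b$.

Next, $\bar y_i-\zeta$ is a multiple of $y_A-\zeta$ by a factor of at least one. Lemma 5.1 with $a=1$ shows that every round with $\hat y_i\in\mathcal B$ causes an exit. Comparison with geometric random variables proves the first claim.

For the second claim, choose orthogonal matrices $O_i$, measurably in the adaptive report $\bar y_i$, that map $\bar y_i-\zeta$ to a positive multiple of $v$. The vectors $O_i\xi_i$ are independent copies of $\xi$. Run Algorithm 1 with these errors. By Lemma 5.1 and induction, its weights $\alpha_i$ never exceed those faced by the adaptive attacker. $\square$

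We return to errors of constant length, for which $|e|\le1$. For $0\le R<1$, define
$$
g(R)=\frac1{1+R}+\frac{2R\,\mathbb E(e-R)_+}{1-R^2}\in\left[\tfrac12,2\right].
$$

**Theorem 5.3 (Exact threshold and critical exponent).** *Suppose that $\mu\equiv\zeta$ and that $\|\xi\|$ is constant.*

1. *If $\theta\le1$, then $\tau=\infty$ almost surely.*
2. *Suppose that $e<1$ almost surely and $\mathbb P(e\ne0)>0$. Then $\mathbb E\tau<\infty$ for every $\theta>1$.*
3. *Suppose also that $\log(1-e)$ is non-arithmetic, that is, not concentrated on any set $d\mathbb Z$. Then the chain (2) with $\theta=1$ has a unique stationary law $\Lambda$ on $[1/2,1)$, and*
$$
\lim_{\theta\downarrow1}\,(\theta-1)\,\mathbb E\tau=\frac{\mathbb E\big[(1-e)\log(1-e)\big]}{\int g\,d\Lambda}.
\tag{10}
$$

All these hypotheses hold for errors uniform on a sphere in any dimension $k\ge2$. The exponent in (10) equals one because $\mathbb E(1-e)=1$, that is, because the estimate is unbiased.

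The theorem also shows what the sensor gains by redrawing. For uniform errors on a sphere and $1<\theta<2$, a single fixed sample makes full trust an equilibrium with positive probability [3, Theorem 3.1(i)]. With fresh samples, the same attack is rejected almost surely.

**Proof:** Put $A=1-e\in[0,2]$, so that $\mathbb EA=1$. For $0\le R<1$, equation (7) gives $f(R)<1$ and
$$
\frac1{1-f(R)}=\frac A{1-R}+B,\qquad B=\max\left\{2-\frac A{1-R},\ \frac{2-A}{1+R}\right\}.
\tag{11}
$$
Here $0\le B\le2$ and $\mathbb EB=g(R)$. If $\theta\le1$, then $R_i<1$ for all $i$. This proves the first claim.

From now on, $A$ is positive and non-constant. Thus $\mathbb E\sqrt A<1$ and $m:=\mathbb E[A\log A]>0$. Since $\tau$ is monotone in $\theta$, it suffices to treat small $\epsilon:=1-1/\theta>0$. The constants below do not depend on $\epsilon$ or on the auxiliary level $x$.

Let $\sigma$ be the first $i$ with $R_i\ge1$. For $i\le\sigma$, put $U_i=(\theta-1)/(\theta-R_i)$. By (11),
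$$
U_0=2\epsilon,\qquad U_{i+1}=(1-\epsilon)\frac{A_iU_i}{1-U_i}+\epsilon B_i,
\tag{12}
$$
and $\sigma$ is the first $i$ with $U_i\ge1$.

Let $\nu$ be the expected occupation measure of $(U_i)_{i<\sigma}$. For a function $\phi$, define the drift $\mathcal L\phi(u)=\mathbb E[\phi(U_{i+1})\mid U_i=u]-\phi(u)$. If $\phi$ is bounded and $\mathbb E\sigma<\infty$, then
$$
\mathbb E\phi(U_\sigma)-\phi(U_0)=\int\mathcal L\phi\,d\nu .
\tag{13}
$$
The same identity holds with $\sigma$ replaced by $\min\{\sigma,n\}$, without any integrability assumption. With $R$ the state corresponding to $u$, equation (12) gives
$$
\mathbb E[U_{i+1}\mid U_i=u]-u=\epsilon g(R)+\frac{u^2-\epsilon u}{1-u}.
\tag{14}
$$

*Step 1: The time to reach $R\ge1$.* Choose $a>1$ with $\mathbb P(A\ge a^2)>0$. For small $\epsilon$, each round with $A_i\ge a^2$ multiplies $U_i$ by at least $a$. From any state above a fixed $u_0>0$, a bounded run of such rounds therefore reaches $1$. Hence
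$$
\nu([u_0,1))\le C(u_0).
\tag{15}
$$

Take $\phi(u)=\min\{u,1\}$. If $U_i=u\le1/4$, then $U_{i+1}<1$, and (14) gives $\mathcal L\phi(u)\ge\epsilon/6+u^2$. Elsewhere, $\mathcal L\phi\ge-1$. The truncated form of (13), together with (15) and monotone convergence, gives
$$
\epsilon\,\mathbb E\sigma+\int u^2\,d\nu\le C .
\tag{16}
$$

*Step 2: The remaining time.* For $R\ge1$, we have $2(1-eR)\le(1+R)A$. So (7) gives
$$
R_{i+1}-1\ge(\theta-1)+\frac{R_i-1}{A_i},\qquad \sigma\le i<\tau .
$$
Choose $K$ with $\mathbb P(e\ge1/K)>0$. Each round with $R_i\ge K$ causes an exit with at least this probability, so the expected number of such rounds is bounded.

On the other hand, $R_{\sigma+1+n}<K$ implies $A_{\sigma+1}\cdots A_{\sigma+n}\ge(\theta-1)/K$. By Markov's inequality, this has probability at most $(K/(\theta-1))^{1/2}(\mathbb E\sqrt A)^n$. Summing the minimum of this bound and $1$ over $n$ yields
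$$
\mathbb E(\tau-\sigma)=O(\log(1/\epsilon)).
\tag{17}
$$
The second claim follows from (16) and (17).

*Step 3: An occupation bound.* We show that
$$
\nu([x,1))\le C/x,\qquad 0<x<1 .
\tag{18}
$$
Fix $u_0\le1/4$ such that $\rho:=\mathbb E\sqrt A/\sqrt{1-u_0}<1$. By (15) and (16), it suffices to treat $8\epsilon/(1-\rho)^2\le x\le u_0$. Take
$$
\phi(u)=\min\big\{u/x,\ \sqrt{u/x},\ 1/\sqrt x\big\}.
$$
Equations (12) and (14) give
$$
\mathcal L\phi(u)\le
\begin{cases}
2(\epsilon+u^2)/x, & u<x,\\
-(1-\rho)\sqrt{u/x}+\sqrt{2\epsilon/x}\le-(1-\rho)/2, & x\le u\le u_0,\\
1/\sqrt x, & u>u_0 .
\end{cases}
$$
The left side of (13) is non-negative. Using (15) and (16), we obtain $\nu([x,u_0])\le C/x$, and (18) follows. Integrating (18) also gives $\int_{u\le x}u^2\,d\nu\le Cx$.

*Step 4: The constant.* Assume now that $\log A$ is non-arithmetic, and let
$$
\Sigma=1+A_0+A_0A_1+\cdots .
$$
This series converges almost surely, and $\Sigma=1+A_0\Sigma'$, where $\Sigma'$ is a copy of $\Sigma$ independent of $A_0$. We use the following case of the Kesten–Goldie theorem [8, Theorem 4.1]: if $A$ is positive and bounded, $\mathbb EA=1$, and $\log A$ is non-arithmetic, then $t\,\mathbb P(\Sigma>t)\to1/m$ as $t\to\infty$.

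The law of $\Sigma$ has no atoms. Otherwise, the increasing map $s\mapsto(s-1)/A$ would almost surely permute the finitely many atoms of largest mass. It would then fix each of them, forcing $A$ to be constant.

Consequently, $H(u)=\mathbb P(\Sigma>1/u)$, with $H(0)=0$, is continuous and equals $1$ on $[1,\infty)$. It satisfies
$$
H(u)\sim\frac um\quad(u\downarrow0),\qquad H(u)=\mathbb E\,H\Big(\frac{Au}{1-u}\Big)\quad(0<u<1).
$$
Comparing the last identity with (12), and using uniform continuity, gives $\sup_{u<1}|\mathcal LH(u)|\to0$ as $\epsilon\to0$.

Fix $x<1/4$. Let $\phi(u)=u/m$ for $u\le x$, and $\phi(u)=H(u)$ for $u>x$. Then $\sup|\phi-H|\le x\gamma(x)$, where $\gamma(x)\to0$ as $x\to0$. The left side of (13) tends to $1$ as $\epsilon\to0$. We split the right side at $x/5$.

- On $u>x/5$, we have $|\mathcal L\phi|\le2x\gamma(x)+o(1)$. By (18), this region contributes $O(\gamma(x))+o(1)$.
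- On $u\le x/5$, we have $U_{i+1}\le x$ for small $\epsilon$, so $m\mathcal L\phi$ is given by (14). By (16) and Step 3, the last term of (14) contributes $O(x)$.

Moreover, $\epsilon\int_{u>x/5}g\,d\nu\to0$ by (18). Letting first $\epsilon\to0$ and then $x\to0$, we conclude that
$$
\epsilon\,\mathbb E\sum_{i<\sigma}g(R_i)\longrightarrow m .
\tag{19}
$$

*Step 5: Averaging.* Let $\Lambda_\epsilon$ be the expected occupation measure of $(R_i)_{i<\sigma}$, divided by $\mathbb E\sigma$. Since $g\le2$, (19) gives $\epsilon\,\mathbb E\sigma\ge m/3$ for small $\epsilon$. By (18), for every $L>1$,
$$
\Lambda_\epsilon\big(R\ge\theta(1-1/L)\big)=\frac{\nu([\epsilon L,1))}{\mathbb E\sigma}\le\frac CL .
$$
Thus the measures $\Lambda_\epsilon$ are tight on $[1/2,1)$ as $\epsilon\to0$. The maps $\theta f$ are continuous on this interval and converge uniformly to $f$, and $\mathbb E\sigma\to\infty$. Applying (13) to compactly supported continuous functions of $R$, and dividing by $\mathbb E\sigma$, shows that every limit point is stationary for $\theta=1$.

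It remains to prove uniqueness. In the coordinate $Z=1/(1-R)$, the chain with $\theta=1$ is $Z\mapsto AZ+B$. This map is non-decreasing by Lemma 5.1, and $B$ is non-increasing in $Z$ by (11). Its Lipschitz constant is therefore at most $A$. Since $A_0\cdots A_n\to0$ almost surely, any two trajectories driven by the same samples approach each other. Hence the stationary law $\Lambda$ is unique.

Since $g$ is bounded and continuous, $\int g\,d\Lambda_\epsilon\to\int g\,d\Lambda$. Combining this with (17), (19) and $\epsilon\sim\theta-1$ proves (10). $\square$

## 6 Conclusion and Future Directions

With fresh samples, the trusted computation protocol acts as a sequential test of the computer. For unbiased, concentrated estimates in high dimension, it tolerates a bias below $b_c$ for at least an exponentially long time, and rejects a bias above $b_c$ in about $\log_2\log k$ rounds. For equal means, the transition depends on the fluctuations in the length of the sensor's error. Errors of constant length give a narrower window and, under the conditions of Theorem 5.3, an exact threshold in fixed dimension.

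Several questions remain open. We have not determined the exact exponential rate for $\theta<1$, or the crossover between Theorems 4.2 and 4.3 when the error length is nearly constant. Theorem 5.2 covers attackers that maintain their bias in every round, and a constraint on the average bias would lead to a control problem instead. Finally, a sensor that refreshes only part of its sample in each round would interpolate between the equilibria of [3] and the lifetimes found here.
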